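\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rh}{\hat\rho_n}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}

\title{A short proof of the robust representation\\ of coherent risk estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that every coherent risk estimator on $\bR^n$ is the maximum of weighted average losses over a fixed convex set of probability weights. The optimal weights for a given sample are obtained by minimizing a sum of $n$ exponentials. The only tools are the Bolzano--Weierstrass theorem and the derivative of the exponential function. The $L$-estimator representations of law-invariant, and of comonotonic law-invariant, coherent risk estimators follow in a few lines each.
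\end{abstract}

\section{Introduction}

A capital reserve is computed from a finite sample of profits and losses (P\&L), so the economic requirements placed on a risk measure are also relevant to the formula that estimates it. With this motivation, \citet{ACJP} call a function of the sample a \emph{coherent risk estimator} (CRE) if it obeys the four axioms of \citet{ADEH}. Their main result, Theorem~4.1 of that paper, says that CREs are exactly the suprema of weighted average losses, and that the set of weights can be taken convex, with the supremum attained.

The contribution of this note is a simpler proof of that result in full; see Theorem~\ref{th:main}. Given a sample, we consider all changes that do not raise the estimated risk of some non-negative multiple of it, and we minimize $\sum_i e^{u_i}$ over these changes $\bfu$. Along a minimizing sequence, the normalized summands converge to optimal weights. The other two representations of \citet[Theorems~4.2 and~4.10]{ACJP} are then deduced as Theorems~\ref{th:law} and~\ref{th:com}.

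To place the argument in context, we review the existing proofs and the sources of the ideas used here.

(A) On a finite set of scenarios the representation goes back to \citet[Chapter~10]{Huber} and \citet[Proposition~4.1]{ADEH}. For versions with order statistics, see \citet{KPH} and \citet{AFS}; the population counterpart is due to \citet{Kusuoka}. \citet{ACJP} give two proofs. One quotes the representation of a convex function by its affine minorants, and the other quotes the representation theorem for coherent risk measures. The recent treatment of \citet[Lemma~2.5]{Kania} quotes the Hahn--Banach theorem.

(B) In each of these three proofs, the quoted theorem carries the difficulty, which is to produce a linear minorant that is exact at a given sample. Written out, the standard ways of doing so have several stages. The Hahn--Banach route needs a one-dimensional extension lemma and an induction on the dimension. The geometric route projects onto a closed convex set, passes to a boundary point, and excludes a vertical hyperplane. The route of \citet{Borwein} establishes the properties of directional derivatives and iterates them along a basis. After any of these, one still has to show that the coefficients of the minorant are probabilities. The proof below has one infimum and one differentiation. It needs no induction and no continuity of the estimator, and its weights are probabilities by construction. The only separation statement it needs, inequality~\eqref{eq:key}, is proved on the spot in three lines.

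(C) Producing a probability vector by minimizing exponentials is a known idea. The closest arguments we know are the proof of Gordan's theorem in \citet[Section~2.2]{BL} and the proof of the fundamental theorem of asset pricing by \citet{Rogers}. The first relies on a lemma that supplies approximate critical points, and the second on the existence of a minimizer. We need neither, because we pass to the limit in the summands first and differentiate afterwards. This lets us work on a cone that need not be closed and obtain the representation and its attainment together. We have not found this proof of the representation in the literature.

Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:robust} contains the proofs, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix a sample size $n\geq1$. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to each coordinate. We write $\langle\cdot,\cdot\rangle$ for the dot product, $\sigma(\bfx)$ for the vector $\bfx$ with its coordinates permuted by $\sigma\in S_n$, and $s(\bfx)$ for the non-decreasing rearrangement of $\bfx$. Put
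\[
\cM_n:=\Big\{a\in\bR^n: a\geq0,\ \sum_{i=1}^n a_i=1\Big\},\qquad
\cM_n^{\downarrow}:=\{a\in\cM_n: a_1\geq\dots\geq a_n\}.
\]

\begin{definition}[Coherent risk estimator]
A function $\rh\colon\bR^n\to\bR$ is a \emph{CRE} if the following hold for all $\bfx,\bfy\in\bR^n$, $c\in\bR$ and $\lambda\geq0$:
\begin{itemize}
\item[(E1)] \emph{Monotonicity}: $\bfx\geq\bfy$ implies $\rh(\bfx)\leq\rh(\bfy)$;
\item[(E2)] \emph{Cash additivity}: $\rh(\bfx+c)=\rh(\bfx)-c$;
\item[(E3)] \emph{Positive homogeneity}: $\rh(\lambda\bfx)=\lambda\rh(\bfx)$;
\item[(E4)] \emph{Subadditivity}: $\rh(\bfx+\bfy)\leq\rh(\bfx)+\rh(\bfy)$.
\end{itemize}
\end{definition}

An estimator is \emph{law-invariant} if its value is unchanged by permutations of the sample. It is \emph{comonotonic} if $\rh(\bfx+\bfy)=\rh(\bfx)+\rh(\bfy)$ whenever $\bfx$ and $\bfy$ are comonotonic, that is, $(x_i-x_j)(y_i-y_j)\geq0$ for all $i,j$.

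\section{Robust representations of a CRE}\label{sec:robust}

We begin with the main theorem, which assumes nothing beyond (E1)--(E4).

\begin{theorem}[Robust representation of CREs]\label{th:main}
A function $\rh\colon\bR^n\to\bR$ is a CRE if and only if, for some set $M\subset\cM_n$,
\begin{equation}\label{eq:rep}
\rh(\bfx)=\sup_{a\in M}\langle a,-\bfx\rangle,\qquad \bfx\in\bR^n.
\end{equation}
For a CRE, one may take the convex set
\[
M^*:=\{a\in\cM_n:\ \langle a,-\bfy\rangle\leq\rh(\bfy)\text{ for all }\bfy\in\bR^n\},
\]
and then the supremum is attained for every $\bfx$.
\end{theorem}

\begin{proof}
For $a\in\cM_n$ the map $\bfx\mapsto\langle a,-\bfx\rangle$ satisfies (E1)--(E4), and these properties pass to suprema. Conversely, let $\rh$ be a CRE and fix $\bfx$. It suffices to find $a\in M^*$ with $\langle a,-\bfx\rangle\geq\rh(\bfx)$. Put
\begin{equation}\label{eq:C}
C:=\{\bfu\in\bR^n:\ \rh(\bfu+t\bfx)\leq t\rh(\bfx)\text{ for some }t\geq0\},\qquad
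m:=\inf_{\bfu\in C}\sum_{i=1}^n e^{u_i}.
\end{equation}
By (E3) and (E4), $C$ contains $0$ and is closed under sums and non-negative multiples. Every $\bfu\in C$ has $\max_iu_i\geq0$, since (E1)--(E3) give $\rh(\bfu+t\bfx)\geq t\rh(\bfx)-\max_iu_i$. Hence $1\leq m\leq n$.

Take a minimizing sequence $(\bfu^k)$ in $C$. The summands $e^{u_i^k}$ are bounded, so along a subsequence $e^{u_i^k}\to ma_i$ for all $i$, with some $a\in\cM_n$. For $\bfv\in C$ and $\varepsilon\geq0$ we have $\bfu^k+\varepsilon\bfv\in C$, and therefore
\[
\sum_{i=1}^n a_ie^{\varepsilon v_i}=\frac1m\lim_{k\to\infty}\sum_{i=1}^n e^{u_i^k+\varepsilon v_i}\geq1.
\]
Equality holds at $\varepsilon=0$, so the derivative there is non-negative:
\begin{equation}\label{eq:key}
\langle a,\bfv\rangle\geq0,\qquad\bfv\in C.
\end{equation}
By (E2) and $\rh(0)=0$, the set $C$ contains $\bfy+\rh(\bfy)$ for every $\bfy$ (take $t=0$), and it contains $-\bfx-\rh(\bfx)$ (take $t=1$). For the former vectors, \eqref{eq:key} says that $a\in M^*$. For the latter, it says that $\langle a,-\bfx\rangle\geq\rh(\bfx)$.
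\end{proof}

The construction also singles out one optimal weight vector when there are several. The next result is a finite-sample form of the familiar duality between exponential utility and entropy, see \citet{Frittelli}; none of the representation theorems depends on it. Let $H(b):=-\sum_i b_i\log b_i$, with $0\log0:=0$.

\begin{proposition}[The weights maximize entropy]\label{pr:ent}
Let $\rh$ be a CRE and let $\bfx\in\bR^n$. For every minimizing sequence $(\bfu^k)$ in \eqref{eq:C}, the vectors $\big(e^{u^k_i}/\sum_je^{u^k_j}\big)_{i=1}^n$ converge to the unique maximizer of $H$ on the set $F:=\{b\in M^*:\langle b,-\bfx\rangle=\rh(\bfx)\}$.
\end{proposition}

\begin{proof}
Let $b\in F$ and $\bfu\in C$, with $t$ as in \eqref{eq:C}. Then $\langle b,\bfu\rangle\geq-\rh(\bfu+t\bfx)+t\rh(\bfx)\geq0$. By Jensen's inequality,
\[
\sum_ie^{u_i}\geq\sum_{i:\,b_i>0}b_ie^{u_i-\log b_i}\geq e^{\langle b,\bfu\rangle+H(b)}\geq e^{H(b)},
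\]
so $H(b)\leq\log m$. Now let $a$ be any limit point of the normalized vectors. The preceding proof shows that $a\in F$. Since $\lambda\bfu^k\in C$, we have $\sum_i(ma_i)^\lambda\geq m$ for all $\lambda>0$, with equality at $\lambda=1$. The derivative vanishes there, which gives $H(a)=\log m$. As $H$ is strictly concave and $F$ is convex, $a$ is the unique maximizer. The bounded sequence of normalized vectors thus has a single limit point.
\end{proof}

We turn to law-invariant estimators. Here we use the rearrangement inequality \citep[Theorem~368]{HLP} in the form
\begin{equation}\label{eq:rearr}
\langle a,-s(\bfx)\rangle=\max_{\sigma\in S_n}\langle\sigma(a),-\bfx\rangle,\qquad a\in\cM_n^{\downarrow},\ \bfx\in\bR^n.
\end{equation}
The deduction from Theorem~\ref{th:main} is the standard one; compare \citet[Lemma~2.5]{Kania}.

\begin{theorem}[Robust representation of law-invariant CREs]\label{th:law}
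A function $\rh\colon\bR^n\to\bR$ is a law-invariant CRE if and only if, for some set $M^s\subset\cM_n^{\downarrow}$,
\begin{equation}\label{eq:law}
\rh(\bfx)=\sup_{a\in M^s}\langle a,-s(\bfx)\rangle,\qquad\bfx\in\bR^n.
\end{equation}
For a law-invariant CRE, one may take the convex set $M^s=M^*\cap\cM_n^{\downarrow}$, and then the supremum is attained for every $\bfx$.
\end{theorem}

\begin{proof}
A function of the form \eqref{eq:law} is law-invariant. By \eqref{eq:rearr} it is also of the form \eqref{eq:rep}, so it is a CRE.

Conversely, let $\rh$ be a law-invariant CRE, so that $M^*$ is invariant under permutations. Every $a\in M^*$ satisfies $\langle a,-s(\bfx)\rangle\leq\rh(s(\bfx))=\rh(\bfx)$. Let $a^*\in M^*$ attain the supremum in \eqref{eq:rep}, and let $a$ be its non-increasing rearrangement. Then $a\in M^*\cap\cM_n^{\downarrow}$, and \eqref{eq:rearr} gives $\langle a,-s(\bfx)\rangle\geq\langle a^*,-\bfx\rangle=\rh(\bfx)$.
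\end{proof}

\begin{example}[Expected shortfall with ties]
Let $n=3$, and let $\rh$ be minus the mean of the two smallest observations. This is a CRE by Theorem~\ref{th:law}. For $\bfx=(-1,0,0)$, the set $F$ is the segment joining $(\frac12,\frac12,0)$ and $(\frac12,0,\frac12)$. By Proposition~\ref{pr:ent}, the construction returns $(\frac12,\frac14,\frac14)$. It thus splits the remaining weight equally between the tied observations, as does the rule used in \citet[Example~3.3]{ACJP}.\qed
\end{example}

\subsection*{Comonotonic CREs as $L$-estimators}

\citet{ACJP} observe that, under comonotonicity, weights that are optimal for a sum of sorted samples are optimal for each summand. They combine this with a finite intersection argument. That argument can be dropped by applying their observation to one strictly increasing sample. A different direct proof is given by \citet[Proposition~2.6]{Kania}.

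\begin{theorem}[Robust representation of comonotonic law-invariant CREs]\label{th:com}
A function $\rh\colon\bR^n\to\bR$ is a comonotonic law-invariant CRE if and only if there is $a\in\cM_n^{\downarrow}$ such that $\rh(\bfx)=\langle a,-s(\bfx)\rangle$ for all $\bfx\in\bR^n$. The vector $a$ is unique.
\end{theorem}

\begin{proof}
Such a function is a law-invariant CRE by Theorem~\ref{th:law}. If $\bfx$ and $\bfy$ are comonotonic, a permutation that sorts $\bfx+\bfy$ sorts both of them. Hence $s(\bfx+\bfy)=s(\bfx)+s(\bfy)$, and the function is comonotonic.

Conversely, let $a\in M^*\cap\cM_n^{\downarrow}$ attain the supremum in \eqref{eq:law} at $\bfr:=(1,2,\dots,n)$. Given $\bfx$, put $\bfy:=s(\bfx)$ and choose $N>0$ so large that $\bfz:=N\bfr-\bfy$ is non-decreasing. Then $\bfy$ and $\bfz$ are comonotonic, so
\[
\rh(\bfy)+\rh(\bfz)=N\rh(\bfr)=\langle a,-\bfy\rangle+\langle a,-\bfz\rangle.
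\]
Since $a\in M^*$, each term on the right is at most the corresponding term on the left. Thus $\langle a,-\bfy\rangle=\rh(\bfy)=\rh(\bfx)$. Finally, $a_1+\dots+a_k$ is the value of $\rh$ at the sample with $k$ entries $-1$ and all others $0$, which determines $a$.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The proof of Theorem~\ref{th:main} shows what each axiom contributes. Homogeneity and subadditivity make $C$ a convex cone. Monotonicity and cash additivity, together with homogeneity, keep the exponential sum away from zero, so that its summands can be normalized to probabilities. The sample size enters through the convergence of $n$ bounded sequences along a common subsequence. The argument is therefore suited to estimators, and we make no claim about risk measures on infinite probability spaces.

\end{document}
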